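# Isospectral rounding of orthogonal matrices for low-precision linear recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Rounding an orthogonal recurrent matrix $W\in\mathbb R^{d\times d}$ creates an error that is applied again at every time step, so longer sequences seem to require more precise weights. We show that for linear recurrences the error can be turned into an exact change of basis, which does not accumulate. Suppose that $W$ has delocalized eigenvectors and unclustered eigenvalues, as a Haar-distributed matrix does with high probability. We construct in polynomial time a matrix $Q$ with $\|Q^t-W^t\|\le\varepsilon$ for **every** integer $t$. All but polylogarithmically many of its columns are quantized, to $\log_2(1/\varepsilon)+O(\log\log d)$ bits per weight on average. If every column is quantized, the bound still holds for $0\le t\le d$. For arbitrary eigenvectors and a spread spectrum, mixed precision with $O(\log(1/\varepsilon)+\log\log T)$ bits per weight suffices for $T$ steps, provided $\log T$ is at most of order $\sqrt d$. In contrast, if the absolute value is applied inside the recurrence, any encoding that preserves all Jacobians of a typical network needs about $\frac14\log_2T$ bits per weight.

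## 1 Introduction

Orthogonal recurrent matrices keep gradients from exploding or vanishing over long sequences [2]. The hidden state of such a network evolves as

$$h(t+1)=\phi\big(W_{\rm in}x(t+1)+Wh(t)\big),\qquad h(0)=0, \tag{1}$$

where $W$ belongs to the orthogonal group $\mathcal O_d$. We call the recurrence *linear* if $\phi$ is the identity. The readout may still be nonlinear, as in [4]. Signals and gradients then cross $t$ steps through the matrix $W^t$.

These properties are fragile, since a perturbation of $W$ of size $\delta$ can change $W^t$ by $t\delta$. Massart and Abrol [1], who train $W$ by Givens rotations, observed on sequences of length about $1000$ that a small fraction of the Riemannian partial derivatives carries most of the gradient. This suggests that long memory depends sensitively on few directions. We ask whether the weights can be rounded coarsely while those directions are protected.

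A first-order argument is not enough, because second-order errors also grow with $t$. We therefore look for a quantized matrix of the exact form $Q=SWS^{-1}$, with $S$ close to the identity.

### 1.1 Related works

**Quantized recurrent networks.** The difficulty of quantizing recurrent weights was reported in [5]. Foucault, Mamalet and Malgouyres train approximately orthogonal networks with four to eight bits [3]. They also train linear recurrences whose matrix is chosen among $2^d$ signed Hadamard matrices [4]. These works do not guarantee that the long-time dynamics of a prescribed matrix survive rounding. Quantization of the state, as in [6], is a separate problem.

**Error compensation.** GPTQ [7] rounds some columns and corrects the error with the others. QuIP [8] analyses this idea under an incoherence assumption, and DiscQuant [9] uses discrepancy theory. We borrow the column-wise correction, together with the repeated halving familiar from partial colouring [10]. These quantizers control a linear or quadratic model of the error. Our correction preserves the similarity class exactly.

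**Linear systems.** Our basic step is a form of pole assignment through a Sylvester equation [11]. The conditioning of the resulting eigenvectors is a classical concern [12], and the main work here is to control it when very few columns are left to act on. Realizations with low sensitivity to rounding are also classical [13]. In particular, if the hidden coordinates may be changed freely, one can diagonalize $W$ [14]. Our problem is to quantize the given dense matrix while keeping the hidden state close to its original value.

### 1.2 Contributions

We give a randomized rounding algorithm for linear recurrences.

- Theorem 1, the main result, concerns matrices with delocalized eigenvectors and unclustered eigenvalues. It quantizes all but a few columns, at a precision independent of the sequence length, and preserves all powers. To our knowledge, this is the first such guarantee for rounding a prescribed dense orthogonal matrix.
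- Theorem 2 allows arbitrary eigenvectors, at the price of more unquantized columns.
- Theorem 3 shows that some spectral assumption is needed, and that for typical $W$ a single fixed grid cannot serve all sequence lengths.
- Theorem 4 shows that the absolute value activation restores a logarithmic dependence on the sequence length, whatever the encoding.

The matrix $Q$ is similar to an orthogonal matrix but is generally not orthogonal. The results are asymptotic, and we have not optimized the constants.

## 2 Isospectral rounding of orthogonal matrices

Throughout, $d\ge2$, $\ell=\lceil\log_2d\rceil$ and $0<\varepsilon\le1/2$. The letters $C,c$ denote positive absolute constants. We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\max}$ for the largest modulus of an entry. For $F\subset\{1,\dots,d\}$, $P_F$ is the coordinate projector.

We say that $Q$ *tracks $W$ up to time $T$* if $\|Q^t-W^t\|\le\varepsilon$ for $0\le t\le T$. If $Q=SWS^{-1}$ and $\|S-I\|\le\varepsilon/3$, then

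$$\|Q^t-W^t\|\le2\|S-I\|\,\|S^{-1}\|\le\varepsilon\qquad\text{for all }t\in\mathbb Z. \tag{2}$$

Moreover, the linear recurrence with parameters $(Q,SW_{\rm in})$ has hidden state exactly $Sh(t)$. Its relative error is at most $\varepsilon/3$, for every input sequence and at every time.

### 2.1 Spectral bands of an orthogonal matrix

The *angle* of an eigenvalue $e^{\pm i\theta}$ of $W$ is $\theta\in[0,\pi]$. Partition $[0,\pi]$ into $N\ge2$ equal intervals, half-open except for the last. The corresponding real invariant subspaces are the *bands of level $N$*, with orthogonal projectors $\Pi_1,\dots,\Pi_N$. The $i$th *window* is the range of

$$\widetilde\Pi_i=\Pi_{i-1}+\Pi_i+\Pi_{i+1},\qquad \Pi_0=\Pi_{N+1}=0.$$

For a matrix $M$, we write $M_{ij}=\Pi_iM\Pi_j$ and

$$\|M\|_\star=\max\Big\{\max_i\sum_j\|M_{ij}\|,\ \max_j\sum_i\|M_{ij}\|\Big\}.$$

This norm is submultiplicative, and $\|M\|\le\|M\|_\star$ by the Schur test.

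In an eigenbasis, the derivative of $W\mapsto W^t$ multiplies the entry indexed by $(\lambda,\lambda')$ by $(\lambda^t-\lambda'^t)/(\lambda-\lambda')$. The modulus of this factor is at most $\min\{t,2/|\lambda-\lambda'|\}$. The blocks that need protection are thus those near the diagonal.

### 2.2 A brief overview of stochastic rounding

The entries of $W$ have root mean square $d^{-1/2}$. We say that a column has *precision* $b\ge0$ if its entries lie in $\eta\mathbb Z$, where

$$\eta=2^{-b}/\sqrt d.$$

Our columns have norm at most $2$. By concavity of the logarithm, the corresponding integers have $b+O(1)$ binary digits on average. This is our bit count; it is not a bound on the largest entry.

*Stochastic rounding* moves each entry independently, and without bias, to one of its two neighbouring grid points. The error $\Xi$ has independent centred entries bounded by $\eta$. Let $M,M'$ be fixed matrices of rank at most $n$. Hoeffding's inequality and a net argument [17, Section 4.4] give

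$$\mathbb P\Big(\|M\Xi M'\|>C\eta\|M\|\|M'\|(\sqrt n+u)\Big)\le2e^{-u^2}. \tag{3}$$

In particular $\|\Xi\|\le C2^{-b}$ with probability at least $1-1/d$. Since

$$\|(W+R)^t-W^t\|\le e^{t\|R\|}-1\qquad(t\ge0), \tag{4}$$

precision $\log_2(T/\varepsilon)+C$ suffices to track $W$ up to time $T$.

### 2.3 Proposed algorithm: isospectral rounding

Let $Q=SWS^{-1}$ be the current matrix. We want to add a rounding error $\Xi$ to a set $B$ of columns, and to compensate for it in a disjoint set $F$.

Suppose that $P_FS$ is injective on each window, and let $L_i$ be the pseudoinverse of $P_FS\widetilde\Pi_i$. For a matrix $R$, define $Y=\mathcal T(R)$ by setting $Y_{ij}=0$ for $|i-j|\le1$ and solving

$$WY_{ij}-Y_{ij}W=\Pi_iR\,(I-L_iP_FS)\,\Pi_j\qquad\text{for }|i-j|\ge2. \tag{5}$$

In an eigenbasis, (5) is solved by dividing entries by nonzero differences of eigenvalues. The update is

$$X=\mathcal T\big((I+X)S^{-1}\Xi S\big),\qquad S'=S(I+X)^{-1}. \tag{6}$$

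The equation for $X$ is linear. Nevertheless, Lemma 2 shows that $S'WS'^{-1}$ agrees *exactly* with $Q+\Xi$ outside the columns $F$.

**Algorithm 1: Isospectral rounding**

1. Take as input $W$, a precision $b$ and an integer $\rho$. Set $k=0$, $S_0=I$ and $F_0=\{1,\dots,d\}$.
2. While $\rho2^{k+1}\le d$:
   - Form $F_{k+1}$ by keeping each element of $F_k$ independently with probability $1/2$.
   - Let $\Xi$ be the stochastic rounding error of the columns $B=F_k\setminus F_{k+1}$ of $S_kWS_k^{-1}$.
   - Compute $S_{k+1}$ from (6), with $S=S_k$, $F=F_{k+1}$ and $N=\rho2^{k+1}$.
   - Increase $k$ by one.
3. Return $Q=S_kWS_k^{-1}$.

Each stage halves the width of the protected windows and, on average, the number of unrounded columns. Given an eigendecomposition of $W$, the algorithm uses polynomially many real arithmetic and rounding operations.

### 2.4 Error analysis

**Assumption 1.** For some $K\ge1$:

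1. $W$ has a unitary matrix of eigenvectors $U$ with $\|U\|_{\max}^2\le K/d$.
2. Each interval of length $\pi/d$ contains the angles of at most $K$ eigenvalues, counted with multiplicity.

A Haar-distributed $W\in\mathcal O_d$ satisfies this with $K=O(\log d)$, with probability $1-O(1/d)$. Indeed, by conjugation invariance its real Schur vectors can be taken Haar distributed, which gives item 1. On each component of $\mathcal O_d$, the angles in $(0,\pi)$ form a determinantal process of intensity at most $Cd$, whose counts in intervals are distributed as sums of independent Bernoulli variables [21, Chapters 3–4]. A Chernoff bound gives item 2.

**Theorem 1 (Rounding that preserves all powers).** *Let $W\in\mathcal O_d$ satisfy Assumption 1. For a sufficiently large absolute constant $C$, put*

$$b_0=\log_2(1/\varepsilon)+2\log_2K+6\log_2\ell+C.$$

*Run Algorithm 1 with $b\ge b_0$ and $\rho=\lceil C_2K^2\ell^3\rceil$, for a suitable absolute constant $C_2$. With probability at least $1-1/d$:*

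*(a) The output is $Q=SWS^{-1}$ with $\|S-I\|\le\varepsilon/3$, and all but at most $4\rho$ of its columns have precision $b$. In particular, $\|Q^t-W^t\|\le\varepsilon$ for all $t\in\mathbb Z$.*

*(b) If $T\ge d$ and $b\ge b_0+\log_2(T/d)$, then stochastically rounding the remaining columns to precision $b$ gives a matrix that tracks $W$ up to time $T$.*

**Theorem 2 (Arbitrary eigenvectors).** *Let $W\in\mathcal O_d$, let $N\ge2$, and let $n$ be the largest dimension of a band of level $N$. Suppose that $b\ge2\log_2(N/\varepsilon)+C$. Then there is $S$ with $\|S-I\|\le\varepsilon/3$ such that all but at most $C(n+\log N)$ columns of $SWS^{-1}$ have precision $b$. A random conjugation followed by one update (6) finds it with probability at least $1/2$.*

*Proof.* See Appendices 5.1–5.4. ∎

For a finite sequence length $T\ge2$, the $r$ exceptional columns in Theorem 1(a) or Theorem 2 can be rounded to precision $b+\log_2T$. By (3) and (4), this adds at most $\varepsilon$ to the error up to time $T$. The average precision becomes

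$$b+(r/d)\log_2T.$$

For Haar-distributed $W$, Theorem 1 thus gives average precision $\log_2(1/\varepsilon)+O(\log\log d)$ for every $T\le\exp(d/\ell^5)$.

For arbitrary eigenvectors, take $K\ge2$ and $N=\lceil K\log_2T\rceil$. If $N\le\sqrt d$ and the bands of level $N$ have dimension at most $Kd/N$, then Theorem 2 gives $(r/d)\log_2T=O(1)$. The average precision is then $2\log_2(K/\varepsilon)+2\log_2\log_2T+O(1)$.

## 3 Lower bounds

**Linear recurrences.** Tracking forces approximate similarity, so the form of our construction is essentially the only possible one.

**Theorem 3.** *If $Q$ tracks $W\in\mathcal O_d$ up to time $T$, there is $S$ with $\|S-I\|\le\varepsilon$ and $\|S^{-1}QS-W\|\le2\varepsilon/T$. Furthermore:*

*(a) If also $\|W-I\|\le1/T$, then $\|Q-W\|\le6\varepsilon/T$.*

*(b) Fix $b\ge0$. The probability that a Haar-distributed $W$ is tracked up to time $T$ by some matrix whose columns all have precision $b$ is at most $C\varepsilon2^bd^{3/2}/T+C/d$.*

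Part (a) says that for a spectrum clustered at $1$, the estimate (4) is sharp up to a constant. Part (b) says that, for large $d$ and typical $W$, a fixed common grid needs precision at least $\log_2(T/\varepsilon)-\frac32\log_2d-O(1)$. Theorem 1(b) achieves $\log_2(T/\varepsilon)-\log_2d+O(\log\log d)$ for $T\ge d$. We have not closed this gap of about $\frac12\log_2d$ bits.

**A nonlinear recurrence.** Let $\phi$ be the absolute value. The Jacobians of (1) are

$$J_W(D_1,\dots,D_t)=D_tW\cdots D_1W,$$

where the $D_s$ are diagonal sign matrices. All sign sequences occur if $W_{\rm in}$ is surjective. A *description* of $W$ is any function of the sign sequence that is within $\varepsilon$ of $J_W$ in operator norm, for all sequences of length at most $T$.

**Theorem 4.** *If $W,W'\in\mathcal O_d$ have a common description, then $\|W-W'\|_F\le4\varepsilon\sqrt{d/T}$. Consequently, any fixed-length code providing descriptions for a set of Haar measure at least $1/2$ uses at least*

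$$\frac{d(d-1)}4\log_2\frac{T}{C\varepsilon^2}-1\quad\text{bits}.$$

*Proof.* Both theorems are proved in Appendix 5.5. ∎

## 4 Conclusions

For linear orthogonal recurrences with delocalized eigenvectors and unclustered eigenvalues, arbitrarily long memory requires high precision in only polylogarithmically many columns. The rounding errors in all other columns can be absorbed by a small change of basis. With the absolute value activation, no encoding gives a comparable guarantee for all Jacobians.

Two questions remain open. The first is the longest sequence that a single grid can serve for a typical matrix, at fixed $\varepsilon$ and with $O(\log\log d)$ bits. It lies between $d$ and $d^{3/2+o(1)}$. The second is whether monotone activations admit a length-independent guarantee for typical inputs.

## 5 Appendices

### 5.1 One exact rounding step

The first lemma follows the Fourier method of [15].

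**Lemma 1.** *For $|i-j|\ge2$ there are real numbers $(a_t)_{t\in\mathbb Z}$ with $\sum_t|a_t|\le CN/|i-j|$ such that, whenever $R=\Pi_iR\Pi_j$, the matrix $Y=\sum_ta_tW^tRW^{-t-1}$ solves $WY-YW=R$.*

*Proof.* Put $\delta=(|i-j|-1)\pi/N$. Fix a smooth even function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$, and expand $\chi(\varphi/\delta)=\sum_tg_te^{it\varphi}$ on $[-\pi,\pi]$. The $g_t$ are real, sum to $1$, and satisfy $|g_t|\le C\delta(1+\delta|t|)^{-3}$. Define the $a_t$ by

$$\sum_ta_tz^t=\sum_tg_t\,\frac{1-z^t}{z-1}.$$

Each fraction is a Laurent polynomial with $|t|$ nonzero coefficients, all equal to $\pm1$. Hence $\sum_t|a_t|\le\sum_t|t||g_t|\le C/\delta$.

If $\lambda,\lambda'$ are eigenvalues from bands $i,j$, then $z=\lambda/\lambda'$ has argument of modulus at least $\delta$. So $(z-1)\sum_ta_tz^t=1$, which is the claimed identity in an eigenbasis. ∎

**Lemma 2.** *Let $Q=SWS^{-1}$, $E=S^{-1}\Xi S$ and $\nu=\max_{i,j}\|E_{ij}\|$. For $\kappa\ge1$ put $\Gamma=C_0\kappa N\log(2N)$, with $C_0$ a suitable absolute constant. Assume that $\Gamma\nu\le1/4$.*

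*(a) Suppose that, for some $s>0$, the singular values of $P_FS$ on every window lie in $[s,\kappa s]$. Then (6) has a unique solution, $\|S^{-1}S'-I\|_\star\le2\Gamma\nu$, and $S'WS'^{-1}$ agrees with $Q+\Xi$ outside the columns $F$.*

*(b) Without this hypothesis, and with $\kappa=1$, there are $S'$ and $R$ such that $Q+\Xi=S'(W+R)S'^{-1}$, $\|S^{-1}S'-I\|_\star\le2\Gamma\nu$ and $\|R\|\le6\nu$.*

*Proof.* (a) The range of $L_i$ is the $i$th window, and $\|L_iP_FS\Pi_j\|\le\kappa$. The right side of (5) therefore equals

$$R_{ij}-\sum_{|l-i|\le1}R_{il}\,L_iP_FS\Pi_j.$$

By Lemma 1, the map $\mathcal T$ has the following property.

> **(P)** Each block $\mathcal T(R)_{ij}$ is a linear combination of terms $AR_{il}A'$, where $A,A'$ are contractions. The contractions and coefficients do not depend on $R$. If $w_{ij}$ is the sum of the absolute values of the coefficients, then $(w_{ij})$ has row and column sums at most $\Gamma$.

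In particular, $\|\mathcal T(YE)\|_\star\le\Gamma\nu\|Y\|_\star$ for every $Y$. So (6) has the unique solution

$$X=\sum_{m\ge1}X_m,\qquad X_0=I,\qquad X_m=\mathcal T(X_{m-1}E), \tag{7}$$

and $\|X_m\|_\star\le(\Gamma\nu)^m$. Thus $\|X\|_\star\le\frac43\Gamma\nu\le\frac13$ and $\|(I+X)^{-1}-I\|_\star\le2\Gamma\nu$.

For $|i-j|\le1$ we have $(I-L_iP_FS)\Pi_j=0$, so (5) holds for all $i,j$. Sum it with $R=(I+X)E$ to get

$$WX-XW=(I+X)E-HP_FS,\qquad H=\sum_i\Pi_i(I+X)EL_i.$$

Hence $(I+X)^{-1}W(I+X)=W+E-(I+X)^{-1}HP_FS$. Conjugating by $S$ gives $S'WS'^{-1}=Q+\Xi-S'HP_F$, as required.

(b) Repeat the construction with $L_i=0$. The bounds on $X$ are unchanged, and now

$$WX-XW=(I+X)E-R_0,\qquad R_0=\sum_{|i-j|\le1}\big((I+X)E\big)_{ij}.$$

We have $\|R_0\|\le3\cdot\frac43\nu$. Take $R=R_0(I+X)^{-1}$. ∎

### 5.2 Rounding keeps the eigenvectors delocalized

A bound in operator norm does not prevent an early stage from concentrating the eigenvectors on a few coordinates, which would ruin later stages. We exclude this with a moment estimate, related to the bounds on powers of random matrices in [16]. Here $\|f\|_q=(\mathbb E|f|^q)^{1/q}$.

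**Lemma 3.** *Let $\Xi$ have independent centred entries bounded by $\eta$. Let $n\ge1$, let $M_1,\dots,M_{m-1}$ be fixed real contractions of rank at most $n$, and let $x,y$ be real vectors of norm at most $1$. For an absolute constant $C_1$ and all $q\ge2$,*

$$\big\|x^\top\Xi M_1\Xi\cdots M_{m-1}\Xi y\big\|_q\le n^{-1/2}\big(C_1\eta\sqrt n\,qm\big)^m.$$

*Proof.* We use induction on $m$. Put $\sigma=\eta\sqrt n$. Let $\xi_j$ be column $j$ of $\Xi$, and let $\Xi_{<j}$ be $\Xi$ with columns $j,\dots,d$ set to zero.

A *segment of length $k$* is an expression $v^\top\Xi_{<j}M\cdots\Xi_{<j}M'\xi_j$, with $k-1$ factors $\Xi_{<j}$, each followed by one of the $M_i$. Condition on $\Xi_{<j}$ and apply Hoeffding's inequality to $\xi_j$. Then bound each $\Xi_{<j}$ by (3), after inserting the projectors onto the row space of its left neighbour and the column space of its right neighbour. Hölder's inequality shows that the segment has $L^q$ norm at most

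$$|v|\,n^{-1/2}\big(C\sigma\sqrt{qk}\big)^k. \tag{8}$$

Now add the columns of $\Xi$ one at a time. This writes the product in the lemma as $\sum_A\sum_jZ_{j,A}$, where $A$ ranges over the nonempty subsets of $\{1,\dots,m\}$. In $Z_{j,A}$, the occurrences of $\Xi$ at positions in $A$ are replaced by $\xi_je_j^\top$, and the others by $\Xi_{<j}$.

Let $h=\max A$. Then $Z_{j,A}$ is a product of $|A|$ segments of total length $h$, followed by a tail. If $h=m$, the tail is $y_j$, and we put $t_j=|y_j|$. Otherwise the tail is $e_j^\top M_h\Xi_{<j}\cdots\Xi_{<j}y$, to which the induction hypothesis applies, and we put $t_j=|M_h^\top e_j|/\sqrt n$. In both cases $\sum_jt_j^2\le1$.

Apply Hölder's inequality, with exponent $qm/k$ for a factor of length $k$:

$$\|Z_{j,A}\|_q\le n^{-|A|/2}\big(C\sigma\sqrt{qm}\big)^h(C_1\sigma qm)^{m-h}\,t_jw_j.$$

Here $w_j=1$ if $|A|=1$. If $|A|\ge2$, then $w_j=|M_{\min A}^\top e_j|$ is the norm of the vector that starts the second segment.

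If $|A|\ge2$, we sum over $j$ by the triangle inequality, using $\sum_jt_jw_j\le\sqrt n$. If $|A|=1$, the $Z_{j,A}$ are martingale differences, and we use the inequality $\|\sum_jZ_{j,A}\|_q^2\le(q-1)\sum_j\|Z_{j,A}\|_q^2$ of [20]. In both cases,

$$\Big\|\sum_jZ_{j,A}\Big\|_q\le n^{-1/2}(C\sigma qm)^h(C_1\sigma qm)^{m-h}.$$

There are $2^{h-1}$ sets with maximum $h$, so $C_1=4C$ closes the induction. For $m=1$ the argument uses no induction hypothesis. ∎

**Lemma 4.** *Let $N\le d$. Assume the singular value hypothesis of Lemma 2(a), and suppose that $\|S^{-1}\|\le2$, that the bands have dimension at most $n\le d$, and that $\|P_BS\Pi_j\|\le\beta$ for all $j$. Let $\Xi=\Xi P_B$ be a stochastic rounding error. If*

$$\zeta:=\Gamma\beta\eta\sqrt n\le c\ell^{-2},$$

*then with probability at least $1-d^{-4}$,*

$$\Gamma\nu\le C\zeta\sqrt\ell\le1/4\qquad\text{and}\qquad\|S'U\|_{\max}\le(1+C\ell^2\zeta)\|SU\|_{\max}.$$

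*Proof.* Since $E_{ij}=(\Pi_iS^{-1})\,\Xi\,(P_BS\Pi_j)$, inequality (3) and a union bound give

$$\nu\le C\beta\eta\sqrt{n\ell} \tag{9}$$

except with probability $d^{-4}/2$. This proves the first assertion.

Put $\mu=\|SU\|_{\max}$, so that $|e_a^\top S\Pi_i|\le\mu\sqrt n$ for all $a,i$. On the event (9), we can expand

$$(I+X)^{-1}=I+\sum_{m\ge1}Y_m,\qquad Y_m=\sum_{\substack{m_1+\dots+m_r=m\\ m_1,\dots,m_r\ge1}}(-1)^rX_{m_1}\cdots X_{m_r}.$$

Call $A_0E_{i_1j_1}A_1\cdots E_{i_mj_m}A_m$ a *word of length $m$* if the $A_k$ are contractions that do not depend on $\Xi$. By (7), (P) and induction, each block of $X_m$ is a fixed linear combination of such words. The sums of absolute coefficients form a matrix with row and column sums at most $\Gamma^m$. The same then holds for $Y_m$, with $(2\Gamma)^m$.

Let $u$ be a column of $U$. It lies in the complexification of one band. Multiplying a word by $e_a^\top S\Pi_i$ on the left and by $u$ on the right gives a product of the form in Lemma 3, up to scaling:

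- the left vector has norm at most $2\mu\sqrt n$;
- the inner matrices $P_BS\Pi_jA\Pi_lS^{-1}$ have rank at most $n$ and norm at most $2\beta$;
- the right vector has norm at most $\beta$.

Treat the real and imaginary parts of $u$ separately, and sum over the words by the triangle inequality in $L^q$. This gives

$$\|e_a^\top SY_mu\|_q\le\mu\,(C\zeta qm)^m.$$

Take $q=10\ell$. By Markov's inequality and a union bound, except with probability $d^{-4}/2$, we have $|e_a^\top SY_mu|\le\mu(C\ell^2\zeta)^m$ for all $a$, all $u$ and all $m\le\ell$. These terms sum to at most $C\ell^2\zeta\mu$.

For $m>\ell$, use $|e_a^\top SY_mu|\le\mu\sqrt n\,\|Y_m\|_\star\le\mu\sqrt n(2\Gamma\nu)^m$. Since $2\Gamma\nu\le1/2$ and $\sqrt n\le2^\ell$, these terms sum to at most $4\Gamma\nu\mu$. ∎

### 5.3 Proof of Theorem 1

We choose $C_2$ large, and then the constant in $b_0$ large in terms of $C_2$.

If $d<\rho$, the output is $W$ and (a) is trivial. For (b), the rounding error has norm at most $C2^{-b}\le c\varepsilon/T$, because $d<\rho$. Then (4) applies.

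Assume now that $d\ge\rho$. Put $N_k=\rho2^k$, and let $k_*\le\ell$ be the last index with $N_{k_*}\le d$. We show by induction that, outside an event of probability at most $2kd^{-4}$, the columns of $S_kWS_k^{-1}$ outside $F_k$ have precision $b$ and:

- **(I1)** $\|S_k-I\|\le k\varepsilon/(20\ell)$.
- **(I2)** $\|S_kU\|_{\max}\le(1+\frac1{2\ell})^k\sqrt{K/d}$, which is at most $2\sqrt{K/d}$.
- **(I3)** On each window of level $N_k$, the singular values of $2^{k/2}P_{F_k}S_k$ are within $k/(2\ell)$ of $1$.

These hold for $k=0$. Suppose they hold for some $k<k_*$, and condition on the past. Put $N=N_{k+1}$. By Assumption 1, the bands of level $N$ have dimension at most $n=2Kd/N\le d$.

**Selection of the columns.** A window $\widetilde\Pi$ of level $N$ lies in a window of level $N_k$, so (I3) applies to it. Let $x_a=\widetilde\Pi S_k^\top e_a$. By (I2), $|x_a|^2\le24K^2/N$. Moreover,

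$$2^{k+1}\sum_{a\in F_{k+1}}x_ax_a^\top-2^k\sum_{a\in F_k}x_ax_a^\top=\sum_{a\in F_k}\pm\,2^kx_ax_a^\top,$$

with independent uniform signs. For symmetric $d\times d$ matrices $A_a$ and $v=\|\sum_aA_a^2\|$, the matrix Rademacher inequality [18] states that

$$\mathbb P\Big(\Big\|\sum_a\pm A_a\Big\|\ge u\Big)\le2de^{-u^2/(2v)}.$$

Here $v\le2^k(24K^2/N)(3/2)^2=27K^2/\rho$. Take $u=1/(8\ell)$. For $C_2$ large, the deviation is at most $u$ for all windows, except with probability $d^{-4}$.

The old singular values are at least $1/2$, so they move by at most $1/(4\ell)$. Thus the singular values of $2^{(k+1)/2}P_{F_{k+1}}S_k$ on each window are within $k/(2\ell)+1/(4\ell)\le1/2$ of $1$. The hypothesis of Lemma 2(a) holds with $\kappa=3$.

**Rounding.** Since $B\subset F_k$, (I3) allows us to take $\beta=\frac32\,2^{-k/2}\le C\sqrt{\rho/N}$ in Lemma 4. The powers of $N$ then cancel:

$$\zeta=\Gamma\beta\eta\sqrt n\le CN\ell\,\sqrt{\frac\rho N}\,\frac{2^{-b}}{\sqrt d}\,\sqrt{\frac{Kd}N}=C\ell\sqrt{K\rho}\;2^{-b}\le c\varepsilon\ell^{-7/2}. \tag{10}$$

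This cancellation is why the same grid can be used at every stage. The constant $c$ can be made as small as needed by increasing $b_0$.

Except with probability $d^{-4}$, Lemma 4 gives (I2) for $k+1$, together with $\Gamma\nu\le Cc\varepsilon\ell^{-3}$. By Lemma 2(a), the columns in $B$ reach the grid and those outside $F_k$ do not change. Also $\|S_{k+1}-S_k\|\le4\Gamma\nu$, which gives (I1). Finally, on each window,

$$\big\|2^{(k+1)/2}P_{F_{k+1}}(S_{k+1}-S_k)\widetilde\Pi\big\|\le3\cdot\tfrac32\cdot\|S_k^{-1}S_{k+1}-I\|_\star\le9\Gamma\nu\le\frac1{4\ell}.$$

This gives (I3) and completes the induction.

**Conclusion.** The size of $F_{k_*}$ is binomial, with mean between $\rho$ and $2\rho$. It exceeds $4\rho$ with probability at most $e^{-\rho/3}$. Together with (I1) and (2), this proves (a).

For (b), let $\Xi$ be the rounding error on $F_{k_*}$, and use the level $N=N_{k_*}>d/2$. The bounds (9) and (10) hold as before. Except with probability $d^{-4}$, they give $\Gamma\nu\le\varepsilon/100$ and

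$$\nu\le C\sqrt{K\rho\ell}\;2^{-b}/d\le\varepsilon/(100T).$$

By Lemma 2(b), the fully rounded matrix is $S'(W+R)S'^{-1}$, with $\|S'-I\|\le\varepsilon/10$ and $\|R\|\le6\nu$. By (4) and the first inequality in (2), its error up to time $T$ is at most $2(e^{6\nu T}-1)+3\varepsilon/10\le\varepsilon$. The failure probabilities sum to less than $1/d$. ∎

### 5.4 Proof of Theorem 2

Let $r=\lceil27n+32\ln(8N)\rceil$. If $r\ge d$, take $S=I$. Otherwise, fix a set $F$ of $r$ columns and put

$$S_0=I+\gamma G,\qquad\gamma=\varepsilon/(100\sqrt d),$$

where $G$ has independent standard Gaussian entries.

For a $p\times q$ standard Gaussian matrix with $p\ge q$, each of the bounds $\sigma_{\max}\le\sqrt p+\sqrt q+u$ and $\sigma_{\min}\ge\sqrt p-\sqrt q-u$ fails with probability at most $e^{-u^2/2}$ [19]. In particular, $\|S_0-I\|\le3\varepsilon/100$ except with probability $e^{-d/2}$.

Consider a window of dimension $n'\le3n\le r/9$. In an orthonormal basis of it, $P_FS_0$ is an $r\times n'$ matrix $A+\gamma G'$, with $A$ fixed and $G'$ standard Gaussian. Projecting onto a subspace of dimension $r-n'$ orthogonal to the range of $A$ removes $A$. Hence the least singular value is at least

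$$\gamma\big(\sqrt{r-n'}-\sqrt{n'}-\sqrt r/4\big)\ge\gamma\sqrt r/3,$$

except with probability $e^{-r/32}\le1/(8N)$.

Since $n\ge d/N$, the singular value hypothesis of Lemma 2(a) holds with $\kappa\le C\sqrt N/\varepsilon$. Therefore $\Gamma\le CN^2/\varepsilon$.

Now round the columns of $S_0WS_0^{-1}$ outside $F$. With probability at least $1-1/d$, we have $\nu\le C2^{-b}$. The hypothesis on $b$ then gives $\Gamma\nu\le\varepsilon/20$. Lemma 2(a) provides the required matrix $S$, with $\|S-I\|\le3\varepsilon/100+4\Gamma\nu\le\varepsilon/3$. The total failure probability is less than $1/2$. ∎

### 5.5 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Let $S=T^{-1}\sum_{t=0}^{T-1}Q^tW^{-t}$. Then $\|S-I\|\le\varepsilon$ and $\|S^{-1}\|\le2$. Telescoping gives

$$QS-SW=T^{-1}(Q^TW^{-T}-I)W,$$

which has norm at most $\varepsilon/T$. This proves the first assertion.

For (a), write $(Q-W)S=(QS-SW)+(SW-WS)$, and use $\|SW-WS\|\le2\|S-I\|\|W-I\|$.

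For (b), the first assertion gives $|\operatorname{tr}Q-\operatorname{tr}W|\le2\varepsilon d/T$, while $\operatorname{tr}Q\in\eta\mathbb Z$. The law of $\operatorname{tr}W$ is within $C/d$ of the standard Gaussian law in total variation [22]. For $\eta\le1$, a standard Gaussian lies within $u$ of $\eta\mathbb Z$ with probability at most $Cu/\eta$. Take $u=2\varepsilon d/T$. ∎

*Proof of Theorem 4.* Choose the signs independently and uniformly. Write $J_t,J'_t$ for the Jacobians of $W,W'$ with these common signs, and let $H=W\circ W'$ be the entrywise product. Averaging over the signs one step at a time gives

$$\mathbb E\,J_tJ_t'^\top=\operatorname{diag}(v_t),\qquad v_0=\mathbf 1,\qquad v_{t+1}=Hv_t.$$

For $t\le T$, corresponding rows of $J_t$ and $J'_t$ are unit vectors at distance at most $2\varepsilon$. So all entries of $v_t$ lie in $[1-2\varepsilon^2,1]\subset[1/2,1]$. It follows that $|v_0|^2-|v_T|^2\le4\varepsilon^2d$. Hence some $t<T$ satisfies $|v_t|^2-|v_{t+1}|^2\le4\varepsilon^2d/T$.

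For this $t$, put $\Delta=\operatorname{diag}(v_{t+1})W-W'\operatorname{diag}(v_t)$. Then

$$\|\Delta\|_F^2=|v_{t+1}|^2+|v_t|^2-2v_{t+1}^\top Hv_t=|v_t|^2-|v_{t+1}|^2.$$

On the other hand,

$$\langle\Delta,W-W'\rangle=\tfrac12\sum_av_{t+1}(a)\,|e_a^\top(W-W')|^2+\tfrac12\sum_av_t(a)\,|(W-W')e_a|^2\ge\tfrac12\|W-W'\|_F^2.$$

By the Cauchy–Schwarz inequality, $\|W-W'\|_F\le2\|\Delta\|_F\le4\varepsilon\sqrt{d/T}$.

By the covering estimates of [23], a Frobenius ball of radius $u\sqrt d$ in $\mathcal O_d$ has Haar measure at most $(Cu)^{d(d-1)/2}$. One description therefore serves a set of measure at most $(C\varepsilon/\sqrt T)^{d(d-1)/2}$. The bound on the code length follows. ∎
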